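# Dependency-Guided Semi-Markov Inference without Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependency-guided model of Jie, Muis and Lu (2017) speeds up semi-Markov named entity recognition by deleting every span that a dependency tree does not license. We determine the cost of keeping those spans. Consider $n$ words, a fixed label set, a length limit $L$, and a tree with $O(n)$ valid spans, whose weights are arbitrary. For the invalid spans, assume a *guide* that estimates each weight within a constant factor, and a known bound $K$ on their expected number in a segmentation of any prefix. Then
$$\tilde O\big(n\cdot\min\{L,\sqrt K,n^{1/3}\}\big)$$
evaluations of span weights suffice to approximate the partition function of the unpruned model and to sample from it with inverse-polynomial error. Thus $\tilde O(n^{4/3})$ evaluations suffice even with no limit on $L$ or $K$, where the forward algorithm uses order $n^2$. If the guide gives only upper bounds, with bounded total slack, the cost is $\tilde O(n\cdot\min\{L,K,\sqrt n\})$. For three or more labels and guide constant 2, both bounds are unconditionally optimal up to polylogarithmic factors. They also bound the running time when the guide factors over the endpoints and the dyadic length of a span. No mixing assumption is needed. Exact Viterbi decoding admits no such saving.

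## 1 Introduction

Semi-Markov conditional random fields (semi-CRFs) score whole entities rather than single words (Sarawagi and Cohen 2004). Inference evaluates order $nL$ span weights, which is quadratic when entity length is unrestricted. Jie, Muis and Lu (2017) observed that entities usually follow a chain of dependency arcs. Their dependency-guided model (DGM) retains only these *valid spans*, and they proved that a uniformly random tree has at most $\mathrm en$ of them on average.

This saving changes the model, since an entity that the parser misses receives probability zero. With predicted trees, 2.6% of the test entities in their experiments could not be represented, and their error analysis traces a typical mistake to this cause. It would be preferable to penalize invalid spans without forbidding them.

Two questions follow. Can a guide reduce the cost of inference while the answer still refers to the full model? If so, how does the least possible cost depend on the quality of the guide and on the number of entities that the tree misses?

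We answer both for estimating the partition function and for sampling. The table gives the worst-case number of weight evaluations, for a fixed set of at least three labels, trees with $O(n)$ valid spans, and constant accuracy. The guides are defined in Section 4.1, here with constant $C=2$.

| Information on invalid spans | Evaluations | With $L=K=n$ |
|---|---|---|
| None | $\Theta(nL)$ | $n^2$ |
| Bounding guide (upper bounds, bounded total slack) | $\tilde\Theta(n\min\{L,K,\sqrt n\})$ | $n^{3/2}$ |
| Calibrated guide (constant-factor estimates) | $\tilde\Theta(n\min\{L,\sqrt K,n^{1/3}\})$ | $n^{4/3}$ |

Our contributions are the following.

- We give algorithms attaining the two guided bounds (Theorem 1). The main result is the calibrated case. Sampling errors accumulate over the $K$ invalid spans of a path, which suggests $K$ samples per position. We show that about $\sqrt K$ on average suffice if they are allocated according to the traffic of a backward random walk, and that this traffic can be estimated at the same cost.
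- We prove matching lower bounds for all adaptive randomized algorithms (Theorem 2).
- We show that the saving is lost without a guide or for exact Viterbi decoding, and almost entirely lost for deterministic estimation (Proposition 3).

The upper bounds use little that is specific to syntax. They apply to weighted path sums in any directed acyclic graph.

## 2 Related Work

Okanohara et al. (2006) and Zaratiana et al. (2023) filter spans with a classifier before semi-Markov inference. Like DGM, these methods compute with a restricted lattice. Johnson et al. (2026) reduce the memory cost of exact inference by computing span scores on the fly. Dymetman, Bouchard and Carter (2012) sample exactly by adaptively refining an upper bound on the model.

The closest work is the randomized dynamic programming of Fu, Cunningham and Lapata (2022). It sums the top states exactly and importance-samples the rest, using the sum-and-sample estimator of Liu et al. (2019). Related resampling rules are due to Fearnhead and Clifford (2003) and, for segmentation, Fearnhead and Liu (2007). Our forward pass is this estimator applied to edges. Our upper bound for bounding guides is a fairly direct use of it, with the familiar linear dependence of particle counts on the horizon (compare Cérou, Del Moral and Guyader 2011).

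Our pilot pass resembles randomly sparsified iteration (Lim and Weare 2017; Weare and Webber 2023). The use of rough estimates to set the sampling rates for accurate ones follows iterative row sampling (Li, Miller and Peng 2013). To our knowledge, the traffic-based allocation, the $\sqrt K$ and $n^{4/3}$ bounds, and the matching lower bounds are new.

## 3 Background

### 3.1 Semi-Markov CRFs

Fix a label set $T$. The lattice has a source, a sink, and a vertex $(j,l)$ for each position $j$ and label $l$. An edge from $(i,l')$ to $(j,l)$, with $1\le j-i\le L\le n$, labels words $i+1,\dots,j$ with $l$. The source plays the role of position 0, and the vertices at position $n$ have edges to the sink. Number the vertices $0,\dots,N$ in order of position, so that $N=O(n)$.

An edge $y\to x$ has a weight $w(y,x)\ge0$, and the weight $w(\pi)$ of a path is the product of its edge weights. The forward values are
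$$\alpha_0=1,\qquad \alpha_x=\sum_{y<x}\alpha_y\,w(y,x).\tag{1}$$
Vertices that no positive path reaches are omitted, so $\alpha_x>0$. The partition function is $Z=\alpha_N$, and the model is $p(\pi)=w(\pi)/Z$. A *query* evaluates one weight. Running times count real arithmetic operations, random draws and queries at unit cost.

### 3.2 Valid Spans

**Definition 1** (Jie, Muis and Lu 2017). A span is *valid* for a tree if it is one word, or if its first and last words are joined by a path of undirected arcs that moves only to the right.

Let $S$ be the set of valid spans. We call the edges of valid spans and the edges into the sink *listed*, and write $F$ for the set of listed edges. Thus $|F|=O(|S|)$. Listed edges are always evaluated, and their weights are unrestricted. DGM is the case in which all unlisted weights are zero.

## 4 Our Model

### 4.1 Guides

**Definition 2.** A *guide* is a known function $g\ge w$ on the unlisted edges. Given a constant $C\ge1$, it is

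- *calibrated* if $g\le Cw$ on every unlisted edge;
- *bounding* if $\sum_y\alpha_y\,g(y,x)\le C\alpha_x$ for every $x$, where the sum is over unlisted edges.

It is a *product guide* if, for each pair of labels, its value on an unlisted edge from position $i$ to position $j$ has the form $g_1(i)\,g_2(j)\,g_3(\lfloor\log_2(j-i)\rfloor)$.

Every calibrated guide is bounding. Calibration can be built into a model. Score an invalid span by word scores, boundary scores, a transition score and a penalty depending on its dyadic length, and add any further term clipped to $[-\Delta,\Delta]$. This model has a calibrated product guide with $C=\mathrm e^{2\Delta}$. A bounding guide also lets invalid spans be arbitrarily less likely than the guide suggests.

**Definition 3.** A number $K\ge1$ is a *miss bound* if, for every vertex $x$, a path from $0$ to $x$ drawn in proportion to its weight has at most $K$ unlisted edges in expectation.

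The algorithms are given $C$ and $K$. The choice $K=n$ is always allowed.

### 4.2 Guided Inference

A *subproblem* is an interval $B\subseteq\{1,\dots,N\}$ together with positive boundary values for the vertices to its left. Within a subproblem, $\alpha$ denotes these boundary values, extended to $B$ by (1). The whole problem has $B=\{1,\dots,N\}$ and boundary value $\alpha_0=1$.

The *backward chain* moves from $x\in B$ to $y<x$ with probability
$$P(x,y)=\alpha_y\,w(y,x)/\alpha_x$$
and stops on leaving $B$. For $v,x\in B$, let $G(v,x)$ be the probability that the chain started at $v$ visits $x$. The *traffic* at $x$ is
$$H(x)=\sum_{v\in B}G(v,x)\ge1 .$$

A *plan* assigns to each $x\in B$ a budget $m_x$ and a *tail* $Y_x$, which is a set of predecessors along unlisted edges. Unlisted edges with $g=0$ are ignored throughout. Put
$$t(x)=\sum_{y\in Y_x}P(x,y),\qquad \gamma(x)=\sum_{y\in Y_x}\frac{\alpha_y\,g(y,x)}{\alpha_x}.$$

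To *sparsify* $x$ with values $c$ and $m$ draws, first set $\hat w(y,x)=w(y,x)$ for $y\notin Y_x$. Then draw $m$ independent vertices from $q(y)\propto c_y\,g(y,x)$ on $Y_x$, and set
$$\hat w(y,x)=w(y,x)\,\frac{\text{number of draws of }y}{m\,q(y)} .$$
Undrawn tail edges get weight zero and are not queried. If the tail has no mass, no draws are made.

**Forward pass.** Set $\hat\alpha=\alpha$ to the left of $B$. Visit $x\in B$ from left to right. Sparsify $x$ with values $\hat\alpha$ and $m_x$ draws, and set $\hat\alpha_x=\sum_y\hat\alpha_y\,\hat w(y,x)$.

For a bounding guide one forward pass suffices. For a calibrated guide we choose the plan more carefully, using an integer $M\ge1$, a rate $0<R\le1$, and *rough values* $r_y\in[\alpha_y/2,\,2\alpha_y]$. The *rough tail* $Y_x$ consists of all unlisted predecessors except the $M$ with the largest $r_y\,g(y,x)$. Write
$$\tau(x)=\sum_{y\in Y_x}\frac{r_y\,g(y,x)}{r_x}.$$
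Calibration gives
$$\gamma(x)\le Ct(x)\le C,\qquad \gamma(x)/4\le\tau(x)\le4\gamma(x).\tag{2}$$

**Pilot pass.** Start with $J(x)=1$ for all $x\in B$, and visit $x\in B$ from right to left. Sparsify $x$ with values $r$ and $k_x=\lceil RJ(x)\tau(x)\rceil$ draws. Then add $J(x)\,r_y\,\hat w(y,x)/r_x$ to $J(y)$ for each $y\in B$.

The pilot pass estimates the traffic. The forward pass will then use about $M+RH(x)\gamma(x)$ draws at $x$. The rough values come from recursion on the two halves of $B$.

### 4.3 Time Complexity

The notation $\tilde O$ hides factors polylogarithmic in $n/\delta$ and constants depending on $|T|$ and $C$.

**Theorem 1.** *Let $0<\varepsilon\le1/4$ and $0<\delta<1/2$, and let $K$ be a given miss bound. Put*
$$\sigma=\begin{cases}\min\{L,\sqrt K,n^{1/3}\}&\text{for a calibrated guide},\\ \min\{L,K,\sqrt n\}&\text{for a bounding guide}.\end{cases}$$

1. *With $\tilde O(|S|+n\sigma/\varepsilon^2)$ queries one can compute a number that lies in $(1\pm\varepsilon)Z$ with probability at least $1-\delta$.*
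2. *With $\tilde O(|S|+n\sigma)$ queries one can sample a path whose law is within total variation distance $\delta$ of $p$.*

*For a product guide, these are also bounds on the running time.*

We need four lemmas. The first reduces the accuracy of a forward pass to a single sum.

**Lemma 1.** *Suppose that $m_x\ge M$ and $\gamma(x)\le C$ on $B$, and let*
$$V=\max_{v\in B}\sum_{x\in B}\frac{G(v,x)^2\,\gamma(x)\,t(x)}{m_x}.$$
*For $\varepsilon\le1/2$, say that the forward pass succeeds if $\hat\alpha_v\in(1\pm\varepsilon)\alpha_v$ for all $v\in B$. Its failure probability $\eta$ satisfies*
$$\eta\le2|B|\exp\Big(-\frac{\varepsilon^2}{8(V+C/M)}\Big).$$
*For the whole problem, moreover, $\mathbb E[\hat\alpha_N\mathbf 1_{\rm success}]\ge(1-4C\eta)Z$.*

*Proof.* Let $\rho_x=\hat\alpha_x/\alpha_x$, and let $x^*$ be the first vertex with $|\rho_x-1|>\varepsilon$, or $\infty$ if there is none. Write $\rho_x=\sum_yP(x,y)\rho_y+\Delta_x$. Unrolling this recursion gives
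$$\rho_v-1=\sum_{x\in B}G(v,x)\Delta_x .$$

For $x\le x^*$, the error $\Delta_x$ is the centered average of $m_x$ conditionally independent copies of
$$\xi=\frac{w(y,x)}{g(y,x)}\sum_{y'\in Y_x}\frac{\hat\alpha_{y'}\,g(y',x)}{\alpha_x},\qquad y\sim q .$$
All earlier ratios are at most 2, so $0\le\xi\le2\gamma(x)$ and $\mathbb E\xi\le2t(x)$. Hence $\operatorname{Var}\xi\le4\gamma(x)t(x)$.

Reveal the draws one at a time. Then $\sum_{x\le x^*}G(v,x)\Delta_x$ is a martingale with increments at most $2C/M$ and total conditional variance at most $4V$. Freedman's inequality (1975) says that a mean-zero martingale with increments at most $b$ and total conditional variance at most $s^2$ exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(2s^2+2b\varepsilon/3))$. If $x^*=v$, our martingale equals $\rho_v-1$. A union bound over $v$ proves the first claim.

For the second claim, the variable $1+\sum_{x\le x^*}G(N,x)\Delta_x$ has mean 1 and equals $\rho_N$ on success. On failure it is a weighted average of the $\rho_y$ with $y\le x^*$, each of which is at most $2+2C\le4C$. ∎

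In the next three lemmas the guide is calibrated and the tails are the rough tails. Let $\phi\ge0$ be a function that vanishes outside $B$. Call a step $x\to y$ of the chain

- a *drop* if $\phi(y)<\phi(x)/2$;
- a *leap* if it is not a drop and $\phi(x)\le\frac2M\sum_{y<z<x}\phi(z)$.

**Lemma 2.** *For every such $\phi$ and every $x\in B$ with $\phi(x)>0$,*
$$t(x)\le4C\sum_{y:\ x\to y\text{ is a drop or a leap}}P(x,y).$$

*Proof.* Let $E$ consist of the $M$ nearest vertices $z<x$ with $\phi(z)\ge\phi(x)/2$, or of all of them if there are fewer. A step to $y\notin E$ that is not a drop passes over $M$ such vertices, so it is a leap.

The rough tail omits the $M$ largest terms $r_y\,g(y,x)$, and $|E|\le M$. Therefore
$$\alpha_xt(x)\le2\sum_{y\in Y_x}r_y\,g(y,x)\le2\sum_{\substack{y\notin E\\ \text{unlisted}}}r_y\,g(y,x)\le4C\sum_{y\notin E}\alpha_y\,w(y,x).\qquad∎$$

The algorithm does not need to know $\phi$, so we may choose it freely in the analysis. Write $f(x,y)=H(x)P(x,y)$ and $\Lambda=1+\ln N$. The next lemma is the central estimate. Its right side does not depend on $K$.

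**Lemma 3.** *For every $v\in B$,*
$$\sum_{x\in B}\frac{G(v,x)^2\,t(x)}{M+RH(x)}\le\frac{36C\Lambda}{RM}.$$

*Proof.* Let $\mu(x)=G(v,x)$. Put $u=\mu/H$ on $B$ and $u=0$ elsewhere. For $y\in B$,
$$H(y)=1+\sum_xf(x,y),\qquad \mu(y)=\mathbf 1_{y=v}+\sum_xf(x,y)\,u(x).$$
Multiplying the first identity by $u(y)$, subtracting the second and summing over $y$ gives
$$\sum_{x,y\in B}f(x,y)\big(u(y)-u(x)\big)=1-\sum_{y\in B}u(y).\tag{3}$$

Let $X$ be the last vertex of $B$ visited by the chain from $v$. Along this chain $u$ is positive and $\ln u$ telescopes. Since $u(v)\le1$, Jensen's inequality gives
$$\sum_{x,y\in B}f(x,y)\,u(x)\ln\frac{u(x)}{u(y)}=\mathbb E\ln\frac{u(v)}{u(X)}\le\ln\mathbb E\frac1{u(X)}\le\ln\sum_{x\in B,\ y\notin B}f(x,y)=\ln|B|.\tag{4}$$
The last equality holds because each of the $|B|$ chains counted by $H$ leaves $B$ once.

Let $d(a,b)=a\ln(a/b)-a+b\ge0$, with $d(0,b)=b$. Adding (3) and (4) yields
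$$\sum_{x,y\in B}f(x,y)\,d\big(u(x),u(y)\big)+\sum_{y\in B}u(y)\le\Lambda.\tag{5}$$

Now apply Lemma 2 with $\phi=u$. If $b<a/2$, then $d(a,b)\ge a(\ln2-\frac12)\ge a/6$. By (5), the chain from $v$ makes at most $6\Lambda$ drops inside $B$ in expectation. It makes one more when it exits, so
$$\sum_{\rm drops}\mu(x)P(x,y)\le7\Lambda .$$
The chain passes over each vertex at most once. Using (5) again,
$$\sum_{\rm leaps}\mu(x)P(x,y)\,u(x)\le\frac2M\sum_zu(z)\le\frac{2\Lambda}M .$$

Finally, $\mu(x)/(M+RH(x))\le\min\{1/M,\,u(x)/R\}$. Use the first bound on drops and the second on leaps. The sum in the lemma is then at most $4C\big(7\Lambda/M+2\Lambda/(RM)\big)$, and $R\le1$. ∎

**Lemma 4.** *A pilot pass satisfies $\mathbb EJ(v)\le4H(v)$ for every $v\in B$. There is an absolute constant $c_0$ such that, if $RM\ge c_0C$, then for every $v\in B$,*
$$\Pr\Big[M+RJ(v)\ge\tfrac18\big(M+RH(v)\big)\Big]\ge\tfrac34 .$$

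*Proof.* Let $\theta=r/\alpha\in[1/2,2]$, and define
$$P'(x,y)=\frac{r_y\,w(y,x)}{r_x}=P(x,y)\frac{\theta_y}{\theta_x},\qquad G'(y,v)=G(y,v)\frac{\theta_v}{\theta_y}.$$
Let $\hat P'$ be $P'$ with $\hat w$ in place of $w$. Unrolling the definition of $J$ gives
$$J(v)=\sum_{z\in B}G'(z,v)+\sum_{x\in B}J(x)\sum_{y\in B}\big(\hat P'(x,y)-P'(x,y)\big)G'(y,v).$$
The terms of the second sum, taken in decreasing order of $x$, are martingale differences. Hence $\mathbb EJ(v)\in[H(v)/4,\,4H(v)]$.

Put $h(y)=G(y,v)$ on $B$ and $h=0$ elsewhere. Only $x>v$ contribute to the second sum. A draw at $x$ has $P'(x,y)/q(y)\le\tau(x)$, and $k_x\ge RJ(x)\tau(x)$. So the term for $x$ has conditional variance at most
$$\frac{J(x)}R\sum_{y\in Y_x\cap B}P'(x,y)\,G'(y,v)^2 .$$
Since $P'\le4P$, $G'\le4G$ and $\mathbb EJ\le4H$, we obtain
$$\operatorname{Var}J(v)\le\frac{256\,U}R,\qquad U=\sum_{x>v}\sum_{y\in Y_x}f(x,y)\,h(y)^2 .$$

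Two estimates bound $U$. First, start the chain at $z>v$ and stop it at the first vertex $\le v$. Then $h$ is a martingale with final value in $\{0,1\}$, so its expected quadratic variation is at most $h(z)$. Summing over $z\in B$ gives
$$\sum_{x>v}\sum_yf(x,y)\big(h(y)-h(x)\big)^2\le\sum_zh(z)=H(v).\tag{6}$$
Second, for each fixed $z$,
$$\sum_{x>z>y}f(x,y)\,h(y)\le H(v),\tag{7}$$
because the left side is the expected number of chains that pass over $z$ and then visit $v$.

Apply Lemma 2 with $\phi=h$. On a drop, $h(x)^2\le4(h(y)-h(x))^2$. On a leap, $h(x)^2\le\frac4M\,h(y)\sum_{y<z<x}h(z)$. By (6) and (7),
$$\sum_{x>v}H(x)\,t(x)\,h(x)^2\le16C\Big(H(v)+\frac{H(v)^2}M\Big).$$
Combining this with (6) and $h(y)^2\le2(h(y)-h(x))^2+2h(x)^2$ gives $U\le34C\big(H(v)+H(v)^2/M\big)$. Since $R\le1$,
$$\operatorname{Var}\big(RJ(v)\big)=O\Big(\frac C{RM}\Big)\big(M+RH(v)\big)^2 .$$

For $c_0$ large, Chebyshev's inequality puts $RJ(v)$ within $(M+RH(v))/8$ of its mean with probability at least $3/4$. That mean is at least $RH(v)/4$, which proves the claim. ∎

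*Proof of Theorem 1.* We first estimate $Z$ with $\tilde O(|F|+NK/\varepsilon^2)$ queries for a bounding guide, and with $\tilde O(|F|+N\sqrt K/\varepsilon^2)$ queries for a calibrated guide.

**Bounding guides.** Run one forward pass on the whole problem, with every unlisted edge in the tail and $m_x=M$. The sum $\sum_xG(v,x)t(x)$ is the expected number of unlisted steps from $v$, so $V\le CK/M$. By Lemma 1, $M=O(CK\ln(N/\delta)/\varepsilon^2)$ suffices.

**Calibrated guides.** For a large absolute constant $c$, set
$$\varepsilon'=\min\Big\{\varepsilon,\frac1{4(1+\lceil\log_2N\rceil)}\Big\},\qquad A=\frac{c\,C^2\Lambda\ln(N/\delta)}{\varepsilon'^2},$$
$$M=\big\lceil\max\{A,\sqrt{AK}\}\big\rceil,\qquad R=A/M .$$
The following procedure solves a subproblem to relative accuracy $\varepsilon'$.

If $|B|=1$, run a forward pass with all unlisted edges in the tail and $M$ draws. Here $V\le C/M$, so Lemma 1 applies. Otherwise:

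1. Solve the left half of $B$. Append its output to the boundary values and solve the right half. Let $r$ consist of the boundary values and the two outputs.
2. Using the rough tails, run $\lceil c\ln(N/\delta)\rceil$ independent pilot passes. Abandon any pass that would exceed $4|B|(1+64CRK)$ draws.
3. Let $m_x$ be $M$ plus the largest $k_x$ in a completed pilot pass, or $M$ if none was completed. Run a fresh forward pass and return its output.

We bound the failure probability of a call, conditional on the success of all calls completed before its step 2.

Recursion (1) is linear with nonnegative coefficients. Hence $r\in[(1-\varepsilon')^2\alpha,\,(1+\varepsilon')^2\alpha]$, and these are rough values. The boundary values of any call are assembled from at most $\lceil\log_2N\rceil$ outputs. So its $\alpha$ is within a factor 2 of the forward values of the whole problem.

A trajectory from $v$ that exits $B$ at $y$ has probability equal to its weight times $\alpha_y/\alpha_v$. This is at most 4 times its probability in the whole problem. Consequently $\sum_xH(x)t(x)\le4K|B|$. By (2) and Lemma 4, a pilot pass makes at most
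$$|B|+16CR\sum_xH(x)t(x)\le|B|(1+64CRK)$$
draws in expectation. It is therefore abandoned with probability at most $1/4$.

For a fixed $x$, each pilot pass is thus completed and satisfies the inequality of Lemma 4 with probability at least $1/2$. Except with probability $\delta/(4N)$, every $x\in B$ has such a pass. In that event (2) gives
$$m_x\ge M+\frac{RJ(x)\gamma(x)}4\ge\frac{\gamma(x)\big(M+RJ(x)\big)}{4C}\ge\frac{\gamma(x)\big(M+RH(x)\big)}{32C}.$$
Lemma 3 now gives $V\le1152\,C^2\Lambda/A$. By Lemma 1, the forward pass fails with probability at most $\delta/(4N)$. There are fewer than $2N$ calls, so all succeed with probability at least $1-\delta$.

Each level of the recursion makes $\tilde O\big(|F|+N(M+RK)\big)$ queries on every execution. Since $RK\le\sqrt{AK}$, the total is $\tilde O(|F|+N\sqrt K/\varepsilon^2)$.

**The remaining terms of $\sigma$.** We may also list every span of length at most $\ell$. This preserves both kinds of guide, adds $O(n\ell)$ listed edges, and makes $n/\ell$ a miss bound. Take $\ell\approx\sqrt n$ for a bounding guide and $\ell\approx n^{1/3}$ for a calibrated one. Alternatively, evaluate all $O(nL)$ edges. The cheapest option proves part 1.

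**Sampling.** Run the estimator with $\varepsilon=1/4$. Except with probability $\delta$, we obtain $\tilde Z\in[Z/2,\,3Z/2]$ and a plan for the whole problem whose forward pass has failure probability $\eta\le\delta$.

A *trial* runs a fresh forward pass with this plan and accepts with probability $\min\{1,\hat\alpha_N/(3\tilde Z)\}$. On acceptance it returns $\pi$ with probability $\hat w(\pi)/\hat\alpha_N$, by walking backward through the sparse lattice.

Given the earlier draws, each $\hat w(y,x)$ has expectation at most $w(y,x)$. Thus $\mathbb E\hat w(\pi)\le w(\pi)$, and a trial returns $\pi$ with probability at most $w(\pi)/(3\tilde Z)$. On success $\hat\alpha_N\le3\tilde Z$, so by Lemma 1 a trial accepts with probability at least $(1-4C\delta)Z/(3\tilde Z)$.

An accepted path therefore has law at most $p/(1-4C\delta)$ pointwise, which is within total variation distance $4C\delta$ of $p$. For small $C\delta$ the acceptance probability is bounded below by a constant, so $O(\log(1/\delta))$ trials suffice. Replacing $\delta$ by a small multiple of $\delta/C$ proves part 2.

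**Running time.** For a product guide, keep a balanced tree over positions for each label pair. It stores range sums and range maxima of the current values times $g_1$. The predecessors of $x$ split into $O(\log n)$ ranges on which $g_3$ is constant. Temporarily zero the entries of edges that are read exactly. Extracting a largest entry, computing the tail mass and drawing from the tail then take $O(\log^2n)$ time each. A call changes stored values only in its own interval. So the running time obeys the same bound as the number of queries. ∎

## 5 Lower Bounds

**Theorem 2.** *Let $|T|\ge3$ and $C=2$. Fix $n$, $L$, $K$ and either kind of guide, and define $\sigma$ as in Theorem 1. Suppose that a randomized algorithm, on every instance with these parameters, estimates $Z$ within a factor 2 with probability at least $2/3$, or samples within total variation distance $1/3$ of $p$. Then on some instance it makes $\Omega(n\sigma/\log^2n)$ queries in expectation. This holds even for a fixed projective tree with $2n-1$ valid spans.*

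*Proof.* Attach every word to the last word. The valid spans are the single words and the suffixes. All weights not mentioned below are zero, and so is the guide on those edges.

**The lattice.** Labels 1 and 3 each form a chain of single-word edges of weight 1. The source enters chain 1 with weight 1 and chain 3 with weight $W$. Only chain 3 reaches the sink, with weight 1.

Label 2 carries $b$ disjoint *gadgets* within positions $2,\dots,n-1$. A gadget is entered from chain 1 and left for chain 3 by single-word edges of weight 1. Inside, it is a chain of $2sk$ single-word edges of weight 1, divided into $k$ blocks. A block on positions $j,\dots,j+2s$ also has $s^2$ *hidden* edges, from each of its first $s$ positions to each of its last $s$ positions.

Hidden edges are unlisted and have length at most $2s$. A path uses at most one per block, and passes through at most one gadget. Therefore
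$$Z=W+\sum_{i=1}^bX_i,\qquad X_i=\prod_{\text{blocks of gadget }i}\Big(1+\sum_{e\text{ hidden in the block}}w_e\Big),$$
and $k$ is a miss bound. Each hidden edge carries a bit $\beta_e$, and the parameters are as follows.

| Guide | $s$ | $k$ | $w_e$ | $g_e$ | $p_0$ |
|---|---|---|---|---|---|
| Calibrated | $\lfloor\min\{L/2,\sqrt K,(n/8)^{1/3}\}\rfloor$ | $s^2$ | $(1+\beta_e)/s^2$ | $2/s^2$ | $1/2$ |
| Bounding | $\lfloor\min\{L/2,K,(n/8)^{1/2}\}\rfloor$ | $s$ | $\beta_e/s$ | $1/s$ | $1/s$ |

The second guide is bounding because $\alpha$ is nondecreasing along a gadget and each vertex has at most $s$ hidden incoming edges.

Let $D=10\big(200+\ln(10^6n)\big)$. If $k<2D$, the claimed bound is $O(n)$. In that case omit the gadgets, and let either none or one of the single-word edges from chain 1 to chain 3 have weight $100W$. Distinguishing these cases is an unordered search and takes $\Omega(n)$ queries.

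Now assume $k\ge2D$. Put $\lambda=D/k\le1/2$ and $b=\lfloor(n-2)/(2sk+1)\rfloor=\Omega(n/(sk))$. Under the null hypothesis, all bits are independent with mean $p_0$. Under alternative $i$, the bits of gadget $i$ have mean $p_0(1+\lambda)$ instead. Let $\kappa$ be the null mean of a block factor, which is $5/2$ or $2$, and set $W=10^4n\kappa^k$.

**The hypotheses have different answers.** Under the null hypothesis, Markov's inequality gives $\sum_iX_i\le W/100$ with probability at least $0.99$.

Under alternative $i$, each block factor of gadget $i$ is at least 1. Its mean lies between $\kappa(1+\lambda/5)$ and 3, and its variance is at most $2/k$. Write the $j$-th factor as its mean times $1+z_j$. The $z_j$ are independent and centered, with $z_j\ge-2/3$ and $\sum_j\mathbb Ez_j^2\le1/2$.

For $z\ge-2/3$ we have $\ln(1+z)\ge z-2z^2$. Also $\mathbb E\big[\,|\sum_jz_j|+2\sum_jz_j^2\,\big]<2$. By Markov's inequality, with probability at least $0.99$,
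$$X_i\ge\mathrm e^{-200}\kappa^k(1+\lambda/5)^k\ge\mathrm e^{-200+D/10}\kappa^k=100W .$$

So, with probability at least $0.99$, we have $Z\le1.01W$ under the null hypothesis and $Z\ge100W$ under an alternative. The path that stays in chain 3 then has probability at least $0.99$ or at most $0.01$, respectively. Either an estimator or a sampler thus yields a test whose acceptance probabilities under the null hypothesis and under alternative $i$ differ by at least $1/4$.

**Counting queries.** By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the algorithm's transcript is at least $1/8$. Let $Q_i$ be the expected number of distinct hidden edges of gadget $i$ queried under the null hypothesis. By the chain rule, the divergence equals
$$Q_i\cdot\mathrm{KL}\big(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_0(1+\lambda))\big)\le4p_0\lambda^2Q_i ,$$
where we bounded the divergence of one bit by its $\chi^2$ divergence. In both rows of the table $k/p_0\ge s^2$, so
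$$Q_i\ge\frac{k^2}{32p_0D^2}\ge\frac{s^2k}{32D^2}.$$
Summing over the $b$ gadgets gives $\Omega(ns/D^2)=\Omega(n\sigma/\log^2n)$. ∎

## 6 Discussions

### 6.1 Training and Decoding

The gradient of $\log Z$ is the expected feature vector, so one sample from Theorem 1 gives a stochastic gradient for the unpruned model. For features bounded by polynomials in $n$, its bias can be made inverse-polynomial at polylogarithmic extra cost. Likewise, $O(\varepsilon^{-2}\log n)$ samples estimate all labeled span marginals within $\varepsilon$ with high probability, which supports posterior decoding.

If $|S|=O(n)$ and $K$ is polylogarithmic, either guide gives a near-linear number of queries. This recovers the efficiency of DGM, up to polylogarithmic factors, without forbidding the entities that the parser misses.

The proof of Theorem 1 also applies to any directed acyclic graph on $N$ vertices. List the edges that advance at most $N^{1/3}$ places in a topological order. Given constant-factor estimates of all edge weights, $\tilde O(N^{4/3}/\varepsilon^2)$ queries then approximate the total weight of its source-to-sink paths.

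### 6.2 What a Guide Cannot Do

**Proposition 3.** *Let $|T|\ge3$ and $L\ge2$, and use the tree of Theorem 2.*

1. *Without a guide, the estimation and sampling tasks of Theorem 2 need $\Omega(nL)$ queries.*
2. *Finding a best path with probability $2/3$ needs $\Omega(nL)$ queries, even with a calibrated guide and $K=1$.*
3. *Deterministic estimation of $Z$ within a factor 2 needs $\Omega(nL/\log n)$ queries, even with a calibrated guide and $K=O(\log n)$.*

*Proof.* Use the lattice of Theorem 2 with $W=1$, $s=\lfloor\min\{L/2,\,n/(8k)\}\rfloor$, and as many gadgets as fit. It has $\Omega(ns)$ hidden edges.

For parts 1 and 2, take $k=1$. In part 1, all hidden weights are zero except possibly one, which is large enough to dominate $Z$. In part 2, all hidden weights are 2 except one of weight 4, and the guide is 4. Both tasks require an unordered search of the hidden edges.

For part 3, use the calibrated weights $(1+\beta_e)/s^2$ and the least $k$ with $1.5^{k/2}\ge100n$. Answer every query with $\beta_e=0$. If fewer than half the hidden edges are read, some gadget has at least half of its hidden edges unread. Setting those bits to 1 multiplies its weight by at least $1.5^{k/2}$, since $1+a/2\ge1.5^a$ for $0\le a\le1$. The same answers are thus consistent with both $Z\le n2^k$ and $Z\ge100n2^k$. ∎

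These results are asymptotic, and we report no experiments. The saving matters when entities may be long and span weights are expensive. For a small limit, such as the $L=8$ used by Jie, Muis and Lu, the ordinary forward algorithm is already linear.

## 7 Conclusion

A dependency tree can reduce the cost of semi-Markov inference without removing any span from the model, provided a guide controls the weights of the invalid spans. For a fixed set of at least three labels, guide constant 2, and trees with $O(n)$ valid spans, we determined the query cost of estimation and sampling up to polylogarithmic factors. With no limit on entity length or parser misses, its exponent is $2$ without a guide, $3/2$ with a bounding guide, and $4/3$ with a calibrated guide. The optimal dependence on the accuracy, the guide constant and the number of labels remains open.
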